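# Entropy-stable growth and the laws of Zipf, Lotka, and Price

Claude

*Autonomous unpublished manuscript*

## Abstract

We study systems that gain one source at a time while an evenness index stays at a fixed level $J\in(0,1)$. For the Gini index and affine updates, such a process is known to yield generalised Pareto laws whose exponent varies with the level. We prove that for the normalised Shannon entropy, the rank-size exponent is 1 at every level. The update may be any progressive, rank-preserving levy whose proceeds are shared equally, and it may change arbitrarily between steps. Zipf's law, with a cut-off at the last ranks, then holds up to constant factors on the ranks from $N^\theta$ to $N$, where $N$ is the number of sources and $J<\theta<1$. Among concave indices satisfying a continuity condition, we characterise those for which this is true with some $\theta<1$. For asymptotically flat levies we obtain exact asymptotics, with Price's square-root law as the case $J=1/2$.

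We then consider Simon's stochastic process with an arbitrary, history-dependent rule for creating sources. If $N$ diverges and the exponential of the entropy varies regularly in $N$ with index $J$, then almost surely Lotka's inverse-square law holds, and so does Zipf's law at intermediate ranks. This hypothesis is met almost surely by a simple feedback rule: create a source whenever the evenness is at most $J$, and at a sparse sequence of fixed times. The classical exponents thus arise without tuning any parameter.

## 1. Introduction

An information production process (IPP; Egghe, 2005) describes how items, such as papers or citations, accumulate in sources, such as authors or journals. Its best-known empirical laws come with fixed exponents. The size of the $i$-th largest source is proportional to $1/i$ (Zipf, 1949). The proportion of sources with $k$ items decays as $1/k^2$ (Lotka, 1926). The largest $\sqrt N$ out of $N$ sources hold half of the items (Price, 1963).

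The standard growth models have an adjustable exponent, and they reach the classical value only at the edge of their parameter range. In the model of Simon (1955), the probability of creating a new source must tend to zero, and the oldest source then dominates (Dodds et al., 2017). In that of Gabaix (1999), a lower barrier on sizes must tend to zero. One can also prescribe a decaying rate of creation (Zanette & Montemurro, 2005), and a rate of order $1/\log N$ is known to go together with Zipf's law (Lü et al., 2010; Rosillo-Rodes et al., 2026). This leaves open why a system should adopt that rate.

Bertoli-Barsotti et al. (2024a) proposed to determine the growth rule from a conservation principle. Their Gini-stable process adds sources by the affine map that preserves the Gini index $G$. It leads to the finite-mean generalised Pareto distributions, with the rank-size exponent $2-1/G<1$ when $G>1/2$. They left the processes preserving other inequality or evenness measures for future work. Their sequel (2024b) evaluates other indices along the Gini-stable process.

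The idea that a stable normalised entropy might explain Zipf's law is due to Corominas-Murtra and Solé (2010); see also Corominas-Murtra et al. (2011). Their derivation assumes either a power-law form or a scale-invariance condition. They point out that the convergence of the normalised entropy is insufficient by itself, and ask for conditions on the evolution of the system that would remove these assumptions.

In this paper, we give such conditions for two kinds of dynamics, assuming nothing about the shape of the distribution. After the preliminaries in Section 2, Section 3 treats deterministic processes in which an evenness index is kept exactly constant by arbitrary progressive transformations. For every concave index satisfying a continuity condition, Theorem 1 determines the rank-size law up to constant factors, outside a group of top sources. For the entropy it is Zipf's law, whatever the level and the transformations. Theorem 2 gives exact asymptotics when the transformations are asymptotically flat.

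Section 4 treats the stochastic IPP in which items arrive one by one and are allocated preferentially. Theorem 3 shows that, for every rule of creating infinitely many sources, the regular variation of the exponential of the entropy, with an index in $(0,1)$, is equivalent to a critical rate of creation. It also shows that this implies the laws of Lotka and Zipf and a generalised law of Price. Theorem 4 shows that a feedback rule finds the critical rate by itself.

## 2. Preliminaries

### 2.1. Ordered vectors and majorisation

Let $\wp^{(N)}$ be the set of vectors $\boldsymbol p$ with $p_1\ge\dots\ge p_N\ge0$ and $\sum_i p_i=1$. We write $\Sigma_i^p=p_1+\dots+p_i$ and $\boldsymbol u_N=(1/N,\dots,1/N)$, and pad vectors with zeros when needed. The majorisation $\boldsymbol p\prec\boldsymbol q$ means that $\Sigma_i^p\le\Sigma_i^q$ for all $i$. It implies $D(\boldsymbol p)\ge D(\boldsymbol q)$ for every symmetric concave function $D$ (Marshall et al., 2011).

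The notation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ lies between two positive constants. Throughout,

$$J\in(0,1),\qquad \kappa=\frac{J}{1-J}.$$

### 2.2. Evenness indices

A *diversity function* is a function $D$ on finite probability vectors that is symmetric, unaffected by appended zeros, and concave and continuous in each dimension. We put $\lambda_N=D(\boldsymbol u_N)$ and $\Delta_N=\lambda_N-\lambda_{N-1}$, and require $\lambda_1=0$ and $\Delta_N>0$ for $N\ge2$. The *evenness* of an $N$-vector, $N\geq 2$, is $D(\boldsymbol p)/\lambda_N\in[0,1]$.

We call $D$ *robust* if there are a constant $K$ and a sequence $\eta_N\to0$ such that all probability $N$-vectors satisfy

$$|D(\boldsymbol p)-D(\boldsymbol q)|\le K\lambda_N\|\boldsymbol p-\boldsymbol q\|_1+\eta_N\Delta_N. \tag{1}$$

This is a quantitative form of the stability condition of Lesche (1982).

**Example 1.** The following functions, written for ordered vectors, are robust.

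| Evenness index | $D(\boldsymbol p)$ | $\lambda_N$ |
|---|---|---|
| One minus the Gini index | $\sum_i(i-1)p_i$ | $(N-1)/2$ |
| Normalised entropy (Pielou, 1966), or one minus the normalised Theil index | $H(\boldsymbol p)=-\sum_ip_i\log p_i$ | $\log N$ |
| One minus the normalised De Vergottini index | $\sum_ip_i\sum_{k<i}1/k$ | $\sum_{k=2}^N1/k$ |
| Normalised Tsallis entropy of order $q>1$ | $1-\sum_ip_i^q$ | $1-N^{1-q}$ |

Except for $H$, each is Lipschitz in $\|\cdot\|_1$ with a constant $O(\lambda_N)$. For $H$, we have $|H(\boldsymbol p)-H(\boldsymbol q)|\le t\log(N/t)$ whenever $t=\|\boldsymbol p-\boldsymbol q\|_1\le1/2$ (Cover & Thomas, 2006, Theorem 17.3.3). Together with $0\le H\le\log N$, this gives the bound $3(t+N^{-2})\log N$ for all $t$, and hence (1).

### 2.3. Progressive transformations

Let $\boldsymbol p\in\wp^{(N-1)}$. Choose rates $1\ge\tau_1\ge\dots\ge\tau_{N-1}\ge0$ such that $(1-\tau_i)p_i$ is nonincreasing in $i$. We levy the fraction $\tau_i$ from source $i$ and share the proceeds equally among the old sources and one newcomer:

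$$p_i'=(1-\tau_i)p_i+\frac{\varepsilon}{N}\quad(i<N),\qquad p'_N=\frac{\varepsilon}{N},\qquad \varepsilon=\sum_{i<N}\tau_ip_i. \tag{2}$$

We call such a map *progressive*. Equal rates give the affine maps of Bertoli-Barsotti et al. (2024a). Since $\boldsymbol p$ records shares, a levy need not reduce anybody's absolute size.

The average rate paid by the top $i$ sources is at least $\tau_i$ and at least $\varepsilon$. As $\Sigma_i^p\ge i/N$, we get, for $i<N$,

$$\tau_i\Sigma_i^p\le\varepsilon,\qquad \Sigma_i^{p'}\le(1-\varepsilon)\Sigma_i^p+\varepsilon\frac iN\le\Sigma_i^p. \tag{3}$$

In particular, $\boldsymbol p'\prec(1-\varepsilon)\boldsymbol p+\varepsilon\boldsymbol u_N$. This is the classical comparison of a progressive tax with a flat one (Fellman, 1976; Jakobsson, 1976).

## 3. The evenness-stable process

### 3.1. Stable transformations

A *$(D,J)$-stable process* is a sequence $\boldsymbol p^{(N)}\in\wp^{(N)}$, $N\ge1$, in which each vector arises from the previous one by a progressive map, and

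$$D(\boldsymbol p^{(N)})=J\lambda_N\quad\text{for all }N. \tag{4}$$

We denote the rates and proceeds of step $N$ by $\tau_i^{(N)}$ and $\varepsilon_N$, and the cumulative sums of $\boldsymbol p^{(N)}$ by $\Sigma_i^{(N)}$. No relation between the rates used at different steps is required.

Such processes always exist. Along any continuous path of admissible rates from $(0,\dots,0)$ to $(1,\dots,1)$, the value $D(\boldsymbol p')$ moves from $J\lambda_{N-1}$ to $\lambda_N$, so it passes through $J\lambda_N$. Along the path of equal rates the solution is unique, by concavity.

**Example 2.** With equal rates, the first function in Example 1, and $J=1-G$, Eq. (4) gives $\varepsilon_N=(1-G)/(G(N-2)+1)$. This is the Gini-stable process.

### 3.2. The rank-size law under arbitrary progressive rules

Our first result says that the order of magnitude of the shares is fixed by the sequence $\lambda_N$ alone.

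**Theorem 1.** *Let $D$ be a robust diversity function and $J\in(0,1)$. Every $(D,J)$-stable process has the following properties, with positive constants that do not depend on the process.*

*(i) For all $N\ge2$,*

$$c\,\frac{\Delta_N}{\lambda_N}\le\varepsilon_N\le\kappa\,\frac{\Delta_N}{\lambda_N}. \tag{5}$$

*(ii) For each $\delta\in(0,1)$, there are $C$ and $i_0$ such that, whenever $i_0\le i\le N$ and $\Sigma_i^{(N)}\ge\delta$,*

$$\frac1{C\lambda_N}\sum_{k=i}^N\frac{\Delta_k}{k}\;\le\;p_i^{(N)}\;\le\;\frac C{\lambda_N}\sum_{k=i}^N\frac{\Delta_k}{k}. \tag{6}$$

*(iii) For $2\le i\le N$, we have $\Sigma_i^{(N)}\ge1-J\lambda_N/\lambda_i$.*

**Proof.** See Appendix A.1. □

Thus (6) covers all sources except boundedly many, or except top sources whose total share is below $\delta$. It also identifies the indices that lead to Zipf's law.

**Corollary 1.** *For a robust $D$ and any $(D,J)$-stable process, the following are equivalent:*

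*(a) for some $\theta<1$, uniformly in $N^\theta\le i\le N$ as $N\to\infty$,*

$$p_i^{(N)}\asymp\frac1{\log N}\left(\frac1i-\frac1{N+1}\right); \tag{7}$$

*(b) $\Delta_N/\lambda_N\asymp1/(N\log N)$.*

*For the entropy and the De Vergottini index, (7) holds with every $\theta\in(J,1)$.*

**Proof.** See Appendix A.1. □

For $i\le N/2$, Eq. (7) reads $p_i^{(N)}\asymp1/(i\log N)$. Condition (b) involves neither the level $J$ nor the redistribution rule.

**Example 3.** The Gini index violates (b), because $\Delta_N/\lambda_N=1/(N-1)$. So does the Tsallis entropy of order $q>1$. For the latter, Theorem 1 gives $p_i^{(N)}\asymp i^{-q}-(N+1)^{-q}$ for $i_0\le i\le N$. In particular, preserving the normalised Herfindahl index ($q=2$) produces the exponent 2, at every level and under every progressive rule.

### 3.3. Exact asymptotics and Price's law

We call a process *asymptotically flat* if $\varepsilon_N/\tau_1^{(N)}\to1$, that is, if the average rate approaches the top rate in relative terms. Affine processes have this property.

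**Theorem 2.** *Let $D$ be the entropy or the De Vergottini function, and let the $(D,J)$-stable process be asymptotically flat. Then $\varepsilon_N\sim\kappa/(N\log N)$ and, for each $\delta\in(0,1)$, uniformly in $N^\delta\le i\le N$,*

$$p_i^{(N)}\sim\frac{\kappa(\log i)^{\kappa-1}}{(\log N)^\kappa}\left(\frac1i-\frac1{N+1}\right). \tag{8}$$

*Consequently:*

*(i) for $0<s<1$, the share of the top $\lfloor N^s\rfloor$ sources tends to $s^\kappa$;*

*(ii) the empirical distribution of the numbers $\kappa^{-1}(N\log N)\,p_i^{(N)}$, $i\le N$, converges to the CDF $F(x)=x/(1+x)$, $x\ge0$.*

**Proof.** See Appendix A.2. □

The level affects only the logarithmic factor in (8). For $J=1/2$, we have $\kappa=1$, and (i) with $s=1/2$ is Price's square-root law. The limit in (ii) is the generalised Pareto distribution with shape 1. It has infinite mean and lies just outside the family reached by the Gini-stable process.

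**Remark 1.** Some top ranks must be excluded from (7). At $i=\lfloor N^s\rfloor$, Eq. (8) gives $i\,p_i^{(N)}\log N\to\kappa s^{\kappa-1}$. If $\kappa\ne1$, this tends to zero or infinity as $s\to0$.

**Remark 2.** Theorem 2 applies whenever, for large $N$, the rates have the form $\tau_i^{(N)}=t_N\varphi\big((N-1)p_i^{(N-1)}\big)$ with a fixed, bounded, nondecreasing $\varphi$. This includes any fixed system of brackets. Indeed, the sources smaller than $A$ times the mean hold at most $A\eta+O_\eta(1/\log N)$ in total, for any $\eta>0$, as we see by applying (7) to the ranks above $\eta N$. Hence $\liminf\varepsilon_N/\tau_1^{(N)}\ge\varphi(A)/\sup\varphi$ for every $A$.

## 4. The stochastic case

### 4.1. Preferential allocation with an arbitrary creation policy

We now drop redistribution and let items arrive one at a time. Fix $w>0$. At time $n=1$, there is one source, of size $w$. Each later step is of one of two types:

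- *innovation*: a new source of size $w$ is created;
- *production*: a source is drawn with probability proportional to its size, and its size increases by 1.

A *policy* selects the type of each step. It may use the whole history and independent randomisation.

A source that has received $k$ items is drawn with a weight of $w+k$. The allocation is therefore an affine mixture of accidental and preferential attachment; compare Siudem et al. (2020). Simon's model has $w=1$ and a constant probability of innovation.

Let $N_n$ be the number of sources at time $n$, and $n_j$ the time at which the $j$-th source appears. Let $p_1(n)\ge p_2(n)\ge\dots$ be the shares of the sources in the total size, and $H_n$ their entropy.

Exact stability would mean $e^{H_n}=N_n^J$, which indivisible items need not allow. We ask only that $e^{H}$ vary regularly in $N$ with index $J$:

**(S)** $\quad H_{n_{\lfloor cj\rfloor}}-H_{n_j}\to J\log c$ as $j\to\infty$, for every $c>0$.

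This holds, for instance, if $H_n-J\log N_n$ has a finite limit.

**Theorem 3.** *Let $w>0$ and $J\in(0,1)$, and fix any policy. Almost surely on the event $N_n\to\infty$, condition (S) is equivalent to*

$$N_n\sim\frac{\kappa}{w}\,\frac{n}{\log n}, \tag{9}$$

*and it implies the following, where $N=N_n$.*

*(i) (Lotka) For each $k=0,1,\dots$, the proportion of sources of size $w+k$ tends to*

$$\frac{w}{(w+k)(w+k+1)}.$$

*(ii) (Zipf) For every sequence of ranks $i=i_n\to\infty$ with $i/N\to0$, and every $c>0$, we have $p_{\lfloor ci\rfloor}(n)/p_i(n)\to1/c$. If also $i\ge N^\delta$ for some $\delta>0$, then*

$$p_i(n)\sim\frac{\kappa(\log i)^{\kappa-1}}{i\,(\log N)^\kappa}.$$

*(iii) (Price) For $0<s<1$, the share of the top $\lfloor N^s\rfloor$ sources tends to $s^\kappa$.*

**Proof.** See Appendices A.3 and A.4. □

For $w=1$, the limiting proportion of sources with $k\ge1$ items is $1/(k(k+1))$, for every $J$. The rank-size law in (ii) does not depend on $w$, and it agrees with the deterministic law (8).

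**Remark 3.** Condition (S) cannot be weakened to $H_n/\log N_n\to J$, the condition considered by Corominas-Murtra and Solé (2010). Take the policy which, for $k=1,2,\dots$, produces until the total size is at least $w2^{k-1}k/\kappa$ and then creates $2^{k-1}$ sources in a row. Then $H_n/\log N_n\to J$ almost surely; see the end of Appendix A.3. Each series of innovations changes the proportion $f$ of sources of size $w$ into $(1+f)/2$. This proportion therefore cannot converge to $1/(w+1)$, and (i) fails.

### 4.2. A self-regulating process

Theorem 3 would explain little if (S) could be met only by prescribing the rate (9). We show that it suffices to compare the current evenness with a fixed threshold.

**Theorem 4.** *Let $w>0$ and $J\in(0,1)$. Suppose that the step from $n$ to $n+1$ is an innovation exactly when $H_n\le J\log N_n$ or $n$ is a power of 2. Then, almost surely, $N_n\to\infty$ and*

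$$H_n-J\log N_n\to0.$$

*Hence (9) and conclusions (i)–(iii) of Theorem 3 hold almost surely.*

**Proof.** See Appendix A.5. □

The innovations at powers of 2 guarantee that $N_n\to\infty$. They account for $O(\log n)$ sources, whereas the feedback creates a number of order $n/\log n$.

## 5. Conclusion

Under affine updates, conserving the Gini index yields a family of laws indexed by the conserved value. Conserving the normalised entropy yields a single rank-size exponent, the one observed by Zipf. In the deterministic setting, this holds up to constant factors, outside the top ranks, for all progressive rules. In the stochastic setting with linear preferential allocation, it holds at intermediate ranks for all policies satisfying (S), including a threshold rule with an arbitrary threshold.

The mechanism is the same in both settings. Multiplying the number of sources by a constant requires a bounded increase in entropy, while moving a unit of share to the small sources gains an entropy of order $\log N$. Only a share of order $1/\log N$ can therefore be moved. This is the vanishing rate that the usual models have to assume.

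Our results are asymptotic, and we have not tested them on data. For arbitrary progressive rules, we have proved two-sided bounds and not convergence. It would be interesting to allow sources to leave the system or to differ in fitness.

## Appendix A. Proofs

### A.1. Proofs of Theorem 1 and Corollary 1

*(i)* By (3) and the concavity of $D$,

$$J\lambda_N\ge D\big((1-\varepsilon_N)\boldsymbol p^{(N-1)}+\varepsilon_N\boldsymbol u_N\big)\ge(1-\varepsilon_N)J\lambda_{N-1}+\varepsilon_N\lambda_N.$$

Hence $J\Delta_N\ge\varepsilon_N(\lambda_N-J\lambda_{N-1})\ge\varepsilon_N(1-J)\lambda_N$, which is the upper bound.

Next, $\|\boldsymbol p^{(N)}-\boldsymbol p^{(N-1)}\|_1\le2\varepsilon_N$, so (1) gives $(J-\eta_N)\Delta_N\le2K\lambda_N\varepsilon_N$. This is the lower bound for large $N$. For each of the finitely many remaining $N$, the uniform continuity of $D$ and $J\Delta_N>0$ bound $\varepsilon_N$ away from zero.

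*(ii)* Applying (1) to $\boldsymbol u_N$ and $\boldsymbol u_{N-1}$ gives $(1-\eta_N)\Delta_N\le2K\lambda_N/N$. So there is a constant $K_1$ such that $\Delta_N/\lambda_N$ and $\varepsilon_N$ are both at most $K_1/N$. Take $i_0\ge\max\{2,2K_1/\delta\}$. Iterating (2), we obtain, for $i\ge2$,

$$p_i^{(N)}=\sum_{k=i}^N\frac{\varepsilon_k}{k}\prod_{l=k+1}^N\big(1-\tau_i^{(l)}\big). \tag{10}$$

Suppose that $\Sigma_i^{(N)}\ge\delta$, and put $L=\lceil2/\delta\rceil i$. For $l>L$, Eq. (3) yields

$$\Sigma_i^{(l)}-i/L\le(1-\varepsilon_l)\big(\Sigma_i^{(l-1)}-i/L\big).$$

If $N>L$, it follows that $\delta/2\le\prod_{L<l\le N}(1-\varepsilon_l)$. The steps $i<l\le L$ have total proceeds at most $K_1\log\lceil2/\delta\rceil$. In all cases, therefore,

$$\sum_{i<l\le N}\varepsilon_l\le B:=\log(2/\delta)+K_1\log\lceil2/\delta\rceil.$$

By (3), for $i<l\le N$ we have $\Sigma_i^{(l-1)}\ge\Sigma_i^{(N)}\ge\delta$, and so $\tau_i^{(l)}\le\varepsilon_l/\delta\le1/2$. Thus all products in (10) lie in $[e^{-2B/\delta},1]$. Moreover, by (5),

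$$\log\frac{\lambda_N}{\lambda_i}=-\sum_{i<l\le N}\log\Big(1-\frac{\Delta_l}{\lambda_l}\Big)\le2\sum_{i<l\le N}\frac{\Delta_l}{\lambda_l}\le\frac{2B}{c}. \tag{11}$$

Hence $\varepsilon_k\asymp\Delta_k/\lambda_N$ for $i\le k\le N$, and (10) gives (6).

*(iii)* Write $\boldsymbol p^{(N)}=\sum_kv_k\boldsymbol u_k$ as a convex combination. Then

$$J\lambda_N\ge\sum_kv_k\lambda_k\ge\lambda_i\sum_{k>i}v_k\ge\lambda_i\big(1-\Sigma_i^{(N)}\big).\qquad\square$$

*Corollary 1.* Since $p_N^{(N)}=\varepsilon_N/N$, condition (a) at $i=N$ and (5) imply (b).

Conversely, assume (b). The first inequality in (11) gives $\log(\lambda_N/\lambda_i)\le C'\log(1/\theta)+o(1)$ for $i\ge N^\theta$. For $\theta$ close to 1, we thus have $\lambda_N/\lambda_i\le J^{-1/2}$, and so $\Sigma_i^{(N)}\ge1-\sqrt J$ by (iii). In this range, $\Delta_k/(k\lambda_N)\asymp1/(k(k+1)\log N)$ for $i\le k\le N$, so (6) becomes (7).

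If $\lambda_N\sim\log N$, then (iii) gives $\Sigma_i^{(N)}\ge1-J/\theta-o(1)$, so any $\theta>J$ will do. □

### A.2. Proof of Theorem 2

*The proceeds.* By (5), $\varepsilon_N\le(\kappa+o(1))/(N\log N)$. For the reverse bound, write $\boldsymbol p=\boldsymbol p^{(N-1)}$, $\varepsilon=\varepsilon_N$, and $\tau_i=\tau_i^{(N)}$. We claim that

$$\frac JN\le(1+o(1))\,\varepsilon\log N-\sum_{i<N}\tau_ip_i\gamma_i, \tag{12}$$

where $\gamma_i=\sum_{k<i}1/k$ for the De Vergottini function and $\gamma_i=\log(1/p_i)$ for the entropy.

In the first case, $D$ is linear on ordered vectors, so $J/N=\varepsilon\lambda_N-\sum_i\tau_ip_i\gamma_i$.

In the second case, put $a=\varepsilon/N$. The tangent inequality for $-x\log x$ at each $p_i$, $i<N$, gives

$$\frac JN\le J\Delta_N\le a\sum_{i<N}\gamma_i-\sum_{i<N}\tau_ip_i\gamma_i+a+a\log(1/a).$$

Eq. (7) for $i\ge N/2$ and the monotonicity of $p_i$ show that $p_i\ge c'(N-i)/(N^2\log N)$ for all $i<N$. Hence $\sum_{i<N}\gamma_i\le N\log N+O(N\log\log N)$. Also $a\log(1/a)=O(\varepsilon\log N/N)$ by (5). This proves (12).

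In both cases, $0\le\gamma_i=O(\log N)$ and $\sum_ip_i\gamma_i=J\lambda_{N-1}$. By asymptotic flatness,

$$\sum_i\tau_ip_i\gamma_i\ge\tau_1J\lambda_{N-1}-(\tau_1-\varepsilon)\,O(\log N)=(J+o(1))\,\varepsilon\log N.$$

Substituting in (12), we conclude that $\varepsilon_N\sim\tau_1^{(N)}\sim\kappa/(N\log N)$.

*The products in (10).* Let $N^\delta\le i\le k\le N$. As $\tau_j^{(l)}\le\tau_1^{(l)}$, all products in (10) for ranks of at least $N^\delta$ are at least $\delta^\kappa/2$ for large $N$. Therefore $p_j^{(l-1)}\ge c''(1/j-1/l)/\log N$ for $i\le j<l\le N$.

Fix $\eta>0$. For $i^{1+\eta}<l\le N$, summation over $j>i$ gives

$$1-\Sigma_i^{(l-1)}\ge c''\,\frac{\log(l/i)-2}{\log N}\ge\frac{c''\eta\delta}{2}.$$

Since

$$\tau_1^{(l)}-\varepsilon_l\ge\big(\tau_1^{(l)}-\tau_i^{(l)}\big)\big(1-\Sigma_i^{(l-1)}\big),$$

we have $\tau_i^{(l)}\sim\tau_1^{(l)}$ uniformly for these $l$. The steps $i<l\le i^{1+\eta}$ contribute at most $\kappa\log(1+\eta)+o(1)$ to $\sum_l\tau_1^{(l)}$. Letting $\eta\to0$, and using $\sum_{l>i}(\tau_1^{(l)})^2\to0$, we get, uniformly,

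$$\prod_{l=k+1}^N\big(1-\tau_i^{(l)}\big)\sim\Big(\frac{\log k}{\log N}\Big)^\kappa .$$

Thus

$$p_i^{(N)}\sim\frac{\kappa}{(\log N)^\kappa}\sum_{k=i}^N\frac{(\log k)^{\kappa-1}}{k(k+1)}.$$

For $k\le i\log i$, we have $\log k\sim\log i$. The remaining terms, if any, carry a fraction $o(1)$ of the weights $1/(k(k+1))$, and $\log k\asymp\log i$ there. This proves (8).

Summing (8) over $i>N^s$ gives the limit $\int_s^1\kappa v^{\kappa-1}dv=1-s^\kappa$, which is (i). Taking $i=\lceil uN\rceil$ gives the limiting quantiles $1/u-1$, which is (ii). □

### A.3. Proof of Theorem 3: the equivalence of (S) and (9)

Let $S_n=n+(w-1)N_n\asymp n$ be the total size. Put $M_n=S_n/w\ge N_n$, $m_j=M_{n_j}$, and $h_j=H_{n_j}$. Then (9) is equivalent to

$$m_j\sim j\log j/\kappa. \tag{13}$$

*Entropy increments.* The grouping property of the entropy shows that, at an innovation,

$$H_{n+1}-H_n=\frac{\log M_{n+1}-H_n+\vartheta_n}{M_{n+1}},\qquad0<\vartheta_n<1. \tag{14}$$

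For production steps, let $r(x)=(x+1)\log(1+1/x)-1$. This function decreases to zero, and $\rho\le x\,r(x)\le1/2$ for $x\ge w$, with some $\rho=\rho(w)>0$. If a source of size $x$ is drawn, then

$$H_{n+1}-H_n=\frac{\log(S_n/x)-H_n+r(S_n)-r(x)}{S_n+1}.$$

The conditional mean of $\log(S_n/x)$ is $H_n$. So the increment equals $\xi_n-d_n$, where $\xi_n$ is a martingale difference, $d_n\ge0$, and

$$\frac{\rho N_n-1/2}{S_n(S_n+1)}\le d_n\le\frac{N_n}{2S_n(S_n+1)}. \tag{15}$$

At innovations, set $\xi_n=d_n=0$.

All increments of $H_n$, and all $\xi_n$, are $O(\log n/n)$. The martingale $\sum_nn^{1/3}\xi_n$ is therefore bounded in $L^2$ and converges. By summation by parts, almost surely,

$$\sup_{b\ge a}\Big|\sum_{n=a}^b\xi_n\Big|=o(a^{-1/3}). \tag{16}$$

Let $i\le l\le2i$. Between the times $n_i$ and $n_l$, we have $N_n\le2i$, and each production step raises $S_n$ by 1. So (15) bounds the sum of the $d_n$ over this period by $i/(wm_i)$. Combining this with (14) and (16), we get, uniformly in $l$ as $i\to\infty$,

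$$h_l-h_i=\sum_{j=i+1}^l\frac{\log m_j-h_j}{m_j}+O(i/m_i)+o(1). \tag{17}$$

*(S) implies (13).* We use the monotone density argument (Bingham et al., 1987, Section 1.7). Iterating (S) with $c=1/2$ gives $h_j\sim J\log j$. As $m_j\ge j$, the summands in (17) are asymptotic to

$$\psi_j=\frac{\log m_j-J\log j}{m_j}\ge\frac{(1-J)\log j}{m_j}.$$

The sequence $\psi_j$ is eventually decreasing, because $m_j$ increases and $x\mapsto(\log x-J\log j)/x$ decreases for $x\ge ej^J$.

Taking $l=2i$ in (17) shows that $j\psi_j$ is bounded, whence $j/m_j\to0$. Now take $l=\lfloor ci\rfloor$ with $1<c\le2$. Then $\sum_{i<j\le l}\psi_j\to J\log c$, and monotonicity gives

$$\frac{J\log c}{c-1}\le\liminf_j j\psi_j\le\limsup_j j\psi_j\le\frac{Jc\log c}{c-1}.$$

Letting $c\downarrow1$, we find that $Jm_j\sim j(\log m_j-J\log j)$. Taking logarithms yields $\log m_j\sim\log j$, and (13) follows.

*(13) implies (S).* Put $y_j=h_j/\log j\in[0,1]$. By (13) and (17), we first get $h_l-h_i=O(1)$, and then

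$$h_l-h_i=\kappa(1-y_i)\log(l/i)+o(1),\qquad i\le l\le2i. \tag{18}$$

Since $\kappa(1-y)-y=-(1+\kappa)(y-J)$, the choice $i=2^k$, $l=2^{k+1}$ gives

$$y_{2^{k+1}}-J=\Big(1-\frac{1+\kappa}{k+1}\Big)(y_{2^k}-J)+o(1/k).$$

Hence $y_{2^k}\to J$, and so $y_j\to J$. As $\kappa(1-J)=J$, Eq. (18) gives $h_l-h_i=J\log(l/i)+o(1)$ uniformly for $i\le l\le2i$. Chaining finitely many such ranges gives (S). □

For the policy in Remark 3, we have $m_j\sim2^{k-1}k/\kappa$ for $2^{k-1}<j\le2^k$. Then (17) again gives $h_l-h_i=O(1)$, as well as (18) for $i=2^{k-1}$ and $l=2^k$. The same recursion yields $y_j\to J$. By (15) and (16), $H_n$ changes by $o(1)$ between consecutive innovations, so $H_n/\log N_n\to J$.

### A.4. Proof of Theorem 3: the limit laws

*Embedding.* We use the continuous-time embedding of Athreya and Karlin (1968). Let $Y_1,Y_2,\dots$ be independent Yule processes that start at $w$ and jump from $y$ to $y+1$ at rate $y$. Source $j$ follows $Y_j$ from the moment $T_j$ of its creation. Innovations take no time, and a production step lasts until one of the existing sources jumps. By memorylessness, this realises our process under any policy.

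If state $n$ is reached at the moment $t_n$, then source $j$ has size $Y_j(t_n-T_j)$. The moments $T_j$ depend on the Yule processes. This causes no difficulty, as we use only pathwise estimates of the $T_j$ and laws of large numbers for the i.i.d. sequence $(Y_j)$.

A production step lasts $E_n/S_n$, where $E_n$ is standard exponential and independent of the past. The sum of $(E_n-1)/S_n$ over the production steps converges almost surely. Up to $O(n^{-2})$, the increment of $\log S_n$ is $1/S_n$ at a production step and $1/m_j$ at the creation of source $j$. Therefore

$$t_n-\log M_n+\sum_{j\le N_n}\frac1{m_j}$$

has a finite limit. Under (13), we have $M_n\sim m_N$, where $N=N_n$. It follows that, as $i\to\infty$, uniformly in $N\ge i$ and $j\ge i$,

$$e^{t_n-T_i}\sim\frac{m_N}{m_i}\exp\Big(-\sum_{i<k\le N}\frac1{m_k}\Big),\qquad T_j-T_i=(1+o(1))\log\frac ji+o(1). \tag{19}$$

In particular, $t_n-T_N\to0$.

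We shall use the following form of the strong law. If $V_j$ are i.i.d., then almost surely the measures $i^{-1}\sum_j\delta_{(j/i,V_j)}$ converge weakly, on bounded ranges of the first coordinate, to the product of the Lebesgue measure and the law of $V_1$. It is applied to countably many sequences $(V_j)$ only.

*(i)* Let $\sigma_j$ be the time of the $k$-th jump of $Y_j$, $k\ge1$. Source $j$ has size at least $w+k$ exactly when $\sigma_j\le t_n-T_j$. By (19), $t_n-T_j=\log(N/j)+o(1)$ uniformly for $\eta N\le j\le N$, for each $\eta>0$. So the proportion of such sources tends to

$$\int_0^1P\big(\sigma_1\le\log(1/u)\big)\,du=E\,e^{-\sigma_1}=\prod_{l=0}^{k-1}\frac{w+l}{w+l+1}=\frac w{w+k}.$$

Taking differences proves (i).

*(ii)* The martingale $e^{-t}Y_j(t)$ has mean $w$ and variance $w(1-e^{-t})$. It converges to a limit $W_j$ of mean $w$, and its supremum $W_j^*$ is square integrable by Doob's inequality.

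Put $z=e^{t_n-T_i}$. For $v>0$, let $Q_n(v)$ count the sources of size greater than $vz$, that is, those $j\le N$ with

$$e^{-(t_n-T_j)}Y_j(t_n-T_j)>v\,e^{T_j-T_i}.$$

Fix $0<\eta<1<A$. The indices $j<\eta i$ contribute at most $\eta i$.

For $\eta i\le j\le Ai$, Eq. (19) gives $e^{T_j-T_i}\sim j/i$ and $t_n-T_j\to\infty$, uniformly. For any integer $L$, the left-hand side above therefore eventually lies between the infimum and the supremum of $e^{-t}Y_j(t)$ over $t\ge L$. Apply the strong law to these two i.i.d. sequences and let $L\to\infty$. The contribution of this range is

$$i\int_\eta^AP(W_1>vu)\,du+o(i).$$

For $j>Ai$ and large $n$, Eq. (19) gives $e^{T_j-T_i}\ge\frac12(j/i)^{2/3}$. These indices contribute at most

$$\frac4{v^2}\,i^{4/3}\sum_{j>Ai}\frac{(W_j^*)^2}{j^{4/3}}=O\big(iA^{-1/3}\big),$$

by the strong law for $(W_j^*)^2$ and summation by parts.

Letting $\eta\to0$ and $A\to\infty$, we obtain $Q_n(v)/i\to E\,W_1/v=w/v$. Hence the $\lfloor ci\rfloor$-th largest size is asymptotic to $wz/c$, which proves the first claim. By (19),

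$$p_i(n)\sim\frac z{m_N}\sim\frac1{m_i}\exp\Big(-\sum_{i<k\le N}\frac1{m_k}\Big).$$

If $i\ge N^\delta$, then the sum equals $\kappa\log(\log N/\log i)+o(1)$ by (13). This proves the second claim.

*(iii)* Let $i_1=\lceil N/\sqrt{\log N}\rceil$. As (ii) holds for all sequences of ranks on a single event of probability one, it holds uniformly for $N^s\le i\le i_1$. The total share of these ranks tends to $1-s^\kappa$. The later ranks hold at most $Np_{i_1}(n)=O(1/\sqrt{\log N})$. □

### A.5. Proof of Theorem 4

The innovations at powers of 2 give $N_n\to\infty$. Put $X_n=H_n-J\log N_n$. Split time into maximal *low runs*, on which $X_n\le0$, and maximal *high runs*, on which $X_n>0$. We work on the event on which (16) holds.

*Step 1: the runs are finite, and $\limsup X_n\le0$.* A low run consists of innovations. If it were infinite, the largest size would remain bounded, so that $H_n\ge\log n-O(1)$. This contradicts $H_n\le J\log n$.

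Let a high run start at time $a$, and suppose that $X_n>0$ for $a\le n<b$. The only innovations in this period occur at powers of 2, and they add $O(\log a/a)$ to the entropy in total. By (16),

$$H_b-H_a\le o(a^{-1/3})-\sum_{a\le n<b}d_n .$$

An infinite high run would thus keep $H_n$ bounded while $N_n\to\infty$, which is impossible. So the two kinds of runs alternate forever.

Since $X_{a-1}\le0$, we have $X_a\le H_a-H_{a-1}=O(\log a/a)$. As $N_n$ never decreases,

$$X_b\le o(a^{-1/3})-\sum_{a\le n<b}d_n. \tag{20}$$

In particular, $\limsup X_n\le0$.

*Step 2: a high run starts with nearly the critical number of sources, or more.* The step from $a-1$ to $a$ is an innovation that increases $X$. Hence $H_a-H_{a-1}>J\log(N_a/(N_a-1))\ge J/N_a$. For large $a$, we also have $H_{a-1}\ge H_a-1>J\log N_a-1$. So (14) gives

$$JM_a/N_a\le\log M_a-J\log N_a+2.$$

It follows first that $\log N_a\sim\log M_a$, and then that

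$$N_a\ge(1-o(1))\,\kappa M_a/\log M_a. \tag{21}$$

*Step 3: high runs are short.* By (15) and (21), every production step with $a\le n<2a$ has $d_n\ge c/(a\log a)$, for a constant $c>0$. Suppose that the run contained $b=a+\lceil a^{3/4}\rceil$. At most one step in $[a,b)$ is then an innovation, so the sum in (20) is at least of order $a^{-1/4}/\log a$. This gives $X_b<0$, a contradiction for large $a$.

Thus the next low run starts at a time $b\sim a$. We have $M_b\sim M_a$ and $N_b\ge N_a$, so (21) holds with $b$ in place of $a$. Moreover, $X_{b-1}>0$, and the increments of $X_n$ tend to zero. Hence $X_b\ge-o(1)$.

*Step 4: low runs are shallow.* At a time $n=b+k$ of the low run, we have $N_n=N_b+k$, $M_{n+1}=M_b+k+1$, and $H_n\le J\log M_{n+1}$. By (14),

$$X_{n+1}-X_n\ge\frac{(1-J)\log M_{n+1}}{M_{n+1}}-\frac J{N_n}=\frac J{N_n}(\mu_k-1),$$

where

$$\mu_k=\frac{(N_b+k)\log(M_b+k+1)}{\kappa\,(M_b+k+1)}.$$

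The sequence $\mu_k$ increases, because $N_b\le M_b$. By (21) at time $b$, we have $\mu_0\ge1-o(1)$. Since $x\mapsto 2x/(M_b+x+1)$ is increasing, the same bound gives

$$\mu_{N_b}\ge\frac{2N_b\log M_b}{\kappa\,(M_b+N_b+1)}\ge2-o(1).$$

So only the first $N_b$ steps of the run can decrease $X$, and each decreases it by at most $o(1)/N_b$. Throughout the run, therefore, $X_n\ge X_b-o(1)\ge-o(1)$.

Together with Step 1, this proves that $X_n\to0$. Condition (S) follows, and Theorem 3 applies. □

## References

Athreya, K. B., & Karlin, S. (1968). Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Annals of Mathematical Statistics, 39*, 1801–1817.

Bertoli-Barsotti, L., Gagolewski, M., Siudem, G., & Żogała-Siudem, B. (2024a). Gini-stable Lorenz curves and their relation to the generalised Pareto distribution. *Journal of Informetrics, 18*. arXiv:2304.07480.

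Bertoli-Barsotti, L., Gagolewski, M., Siudem, G., & Żogała-Siudem, B. (2024b). Equivalence of inequality indices in the three-dimensional model of informetric impact. *Journal of Informetrics, 18*, Article 101566.

Bingham, N. H., Goldie, C. M., & Teugels, J. L. (1987). *Regular variation*. Cambridge University Press.

Corominas-Murtra, B., Fortuny, J., & Solé, R. V. (2011). Emergence of Zipf's law in the evolution of communication. *Physical Review E, 83*, Article 036115.

Corominas-Murtra, B., & Solé, R. V. (2010). Universality of Zipf's law. *Physical Review E, 82*, Article 011102.

Cover, T. M., & Thomas, J. A. (2006). *Elements of information theory* (2nd ed.). Wiley.

Dodds, P. S., et al. (2017). Simon's fundamental rich-get-richer model entails a dominant first-mover advantage. *Physical Review E, 95*, Article 052301.

Egghe, L. (2005). *Power laws in the information production process: Lotkaian informetrics*. Elsevier.

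Fellman, J. (1976). The effect of transformations on Lorenz curves. *Econometrica, 44*, 823–824.

Gabaix, X. (1999). Zipf's law for cities: An explanation. *Quarterly Journal of Economics, 114*, 739–767.

Jakobsson, U. (1976). On the measurement of the degree of progression. *Journal of Public Economics, 5*, 161–168.

Lesche, B. (1982). Instabilities of Rényi entropies. *Journal of Statistical Physics, 27*, 419–422.

Lotka, A. J. (1926). The frequency distribution of scientific productivity. *Journal of the Washington Academy of Sciences, 16*, 317–323.

Lü, L., Zhang, Z.-K., & Zhou, T. (2010). Zipf's law leads to Heaps' law: Analyzing their relation in finite-size systems. *PLoS ONE, 5*, Article e14139.

Marshall, A. W., Olkin, I., & Arnold, B. C. (2011). *Inequalities: Theory of majorization and its applications* (2nd ed.). Springer.

Pielou, E. C. (1966). The measurement of diversity in different types of biological collections. *Journal of Theoretical Biology, 13*, 131–144.

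Price, D. J. de Solla (1963). *Little science, big science*. Columbia University Press.

Rosillo-Rodes, P., et al. (2026). Simon's model does not produce Zipf's law: The fundamental rich-get-richer mechanism for any power-law size ranking. Preprint (cited from memory).

Simon, H. A. (1955). On a class of skew distribution functions. *Biometrika, 42*, 425–440.

Siudem, G., Żogała-Siudem, B., Cena, A., & Gagolewski, M. (2020). Three dimensions of scientific impact. *Proceedings of the National Academy of Sciences, 117*, 13896–13900.

Zanette, D. H., & Montemurro, M. A. (2005). Dynamics of text generation with realistic Zipf's distribution. *Journal of Quantitative Linguistics, 12*, 29–40.

Zipf, G. K. (1949). *Human behavior and the principle of least effort*. Addison-Wesley.
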